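# EXISTENCE OF EFFICIENT SOLUTIONS TO VECTOR EQUILIBRIUM PROBLEMS WITH SURJECTIVE DERIVATIVE ON SMALL CLOSED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector equilibrium problems in Banach spaces whose bifunction vanishes on the diagonal and is continuously differentiable in its second variable. The derivative is assumed to be $\alpha$-Hölder in the first variable, $0<\alpha\le1$, and to equal a prescribed surjective operator $T_0$ at a given point. We prove that every such problem has an efficient solution on every nonempty closed set sufficiently near that point if and only if $T_0$ is injective and the (nonzero, closed, convex, pointed) ordering cone satisfies a lower $q$-estimate for some $q<1+\alpha$. No compactness, convexity of the feasible set, monotonicity or triangle inequality is assumed. For Lipschitz vector variational inequalities in $\ell^p$ with an invertible operator, the condition is $p<2$. As applications, we obtain solutions with strictly positive multipliers under additional standard assumptions, the exact order of the radius of solvability in $\ell^p$, and the exact range of $p$ for solvability on small balls.

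2020 *Mathematics Subject Classification*: 90C29, 49J40, 46B40.

*Key words and phrases*: Vector equilibrium problems, Efficient solution, Lower $q$-estimate, Young's inequality for Stieltjes sums.

## 1. INTRODUCTION

Given a bifunction $F$, an ordering cone $C$ and a feasible set $A$, an efficient solution of the vector equilibrium problem is a point $\bar x\in A$ such that $F(\bar x,y)\notin -C\setminus\{0\}$ for all $y\in A$. Gong [1] proved a multiplier rule for these points which applies to the positive cones of $\ell^p$ and $L^p$. In place of an interior point of $C$, he assumed that the derivative of $F(\bar x,\cdot)$ at $\bar x$ is surjective. His theorem takes the solution as given. We ask whether the same surjectivity can also produce a solution.

There are two main approaches to existence. The first uses KKM or fixed point theorems, and needs a convex feasible set and some compactness; see Bianchi, Hadjisavvas and Schaible [2]. The second uses Ekeland's principle, under a triangle inequality for $F$ (Ansari [3], Bianchi, Kassay and Pini [4]) or, more generally, under cyclic antimonotonicity (Bao and Gutiérrez [5]). It solves a perturbed problem, and further assumptions are needed to remove the perturbation. On small balls, Ricceri [6] treated scalar variational inequalities in Hilbert space, and Uderzo [7] treated vector optimization problems in certain uniformly convex spaces. Both use the rotundity of the ball. For vector optimization, properties of the cone can replace compactness and convexity (Borwein [8], Ha [9]), because the preference relation is transitive.

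For an equilibrium problem the relation $F(x,y)\in-C$ is not transitive. If $C$ has a bounded base and the derivative is invertible, this does no harm locally: chains of improvements have bounded length, and the classical Bishop–Phelps argument applies. In $\ell^p$ with $p>1$, however, an arbitrarily small ball contains arbitrarily long monotone chains. The errors in transitivity can then accumulate until a chain returns to its starting point.

We determine exactly when this happens. Let $q(C)$ be the infimum of the exponents $q\ge1$ for which $(\sum\|d_k\|^q)^{1/q}\le \mathrm{const}\cdot\|\sum d_k\|$ on $C$. Theorem 3.3 concerns bifunctions whose derivative is $\alpha$-Hölder in the first variable and equals a given surjective operator $T_0$ at a point. All of them are solvable on all nonempty closed sets sufficiently near that point if and only if

$$T_0\text{ is injective}\quad\text{and}\quad q(C)<1+\alpha .$$

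For example, let $F(x,y)=T(x)(y-x)$ on $\ell^p$ with its positive cone, where $T$ is Lipschitz and $T(0)$ is invertible. Theorems 4.2 and 4.3 answer the existence question as follows.

| | all nonempty closed sets near $0$ | all small balls centered at $0$ |
|---|---|---|
| $1<p<2$ | always solvable | always solvable |
| $p=2$ | can fail, even for affine $T$ | always solvable |
| $2<p<\infty$ | can fail, even for affine $T$ | can fail for every radius |

The sufficiency proof combines Young's deletion argument for Stieltjes sums [10] with the nested set argument of Dancs, Hegedűs and Medvegyev [11]. The necessity proof uses a multiplicativity argument familiar from Banach lattices [12, Section 1.f], and adapts the idea of Young's lacunary counterexample to an arbitrary cone. The affine example rests on the logarithmic growth of the triangular truncation of the Hilbert matrix; see Kwapień and Pełczyński [13].

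## 2. Preliminaries and Definitions

In what follows $X$ and $Y$ are real Banach spaces, $C\ne\{0\}$ is a closed convex pointed cone in $Y$, and

$$0<\alpha\le1,\qquad \theta=1+\alpha .$$

We write $C^*$ for the dual cone, $C^{\#}$ for the set of continuous functionals that are strictly positive on $C\setminus\{0\}$, and $B(x,r)$ for a closed ball. Let $S\subset X$ be nonempty, open and convex, let $F:S\times S\to Y$, and put $F_x=F(x,\cdot)$.

**Definition 2.1.** A point $\bar x$ of a set $A\subset S$ is an *efficient solution on $A$* if $F(\bar x,y)\notin-C\setminus\{0\}$ for every $y\in A$. When $F(x,y)=T(x)(y-x)$ with $T:S\to L(X,Y)$, we speak of the vector variational inequality $\mathrm{VVI}(T)$.

**Definition 2.2.** $F$ is *of class $H_\alpha$* if $F(x,x)=0$ for all $x$, every $F_x$ is continuously Fréchet differentiable, and for some $M\ge0$

$$\|F_x'(w)-F_y'(w)\|\le M\|x-y\|^\alpha\quad\text{for all }x,y,w\in S .$$

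This class contains $\mathrm{VVI}(T)$ for every $\alpha$-Hölder $T$. It also contains $F(x,y)=f(y)-f(x)$ for every $C^1$ mapping $f$.

**Definition 2.3.** $F$ is *locally solvable* at $\hat x\in S$ if there is a ball $B(\hat x,\delta)\subset S$, $\delta>0$, such that $F$ has an efficient solution on each of its nonempty closed subsets.

**Definition 2.4.** Let $1\le q<\infty$. The cone $C$ satisfies a *lower $q$-estimate* with constant $\kappa\ge1$ if

$$\Big(\sum_{k=1}^n\|d_k\|^q\Big)^{1/q}\le\kappa\,\Big\|\sum_{k=1}^n d_k\Big\|\quad\text{for all }n\text{ and all }d_1,\dots,d_n\in C. \tag{1}$$

The infimum of such $q$ is denoted by $q(C)$, with $\inf\emptyset=\infty$.

**Remark 2.1.** The positive cone of an infinite-dimensional $L^p(\mu)$, $1\le p<\infty$, has $q(C)=p$. Indeed, $\sum d_k^p\le(\sum d_k)^p$ pointwise, so (1) holds with $q=p$ and $\kappa=1$. Disjoint unit vectors exclude smaller exponents.

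We recall the multiplier rule that motivates our question.

**Theorem 2.1.** ([1, Theorem 3.1]) *Let $K$ be a closed convex pointed cone with nonempty interior in a Banach space $Z$, let $g:S\to Z$, and let $\bar x$ be an efficient solution on $\{x\in S:g(x)\in-K\}$. Suppose that $F(\bar x,\bar x)=0$, that $F_{\bar x}$ is $C^1$ near $\bar x$ with $F'_{\bar x}(\bar x)$ surjective, and that $g$ is Fréchet differentiable at $\bar x$. Then some $y^*\in C^*$ and $z^*\in K^*\setminus\{0\}$ satisfy*

$$y^*\circ F'_{\bar x}(\bar x)+z^*\circ g'(\bar x)=0,\qquad z^*(g(\bar x))=0. \tag{2}$$

For a mapping $E$ between normed spaces, let $\|E\|_\alpha$ be the larger of its supremum norm and its $\alpha$-Hölder constant. A bounded Lipschitz mapping has $\|E\|_\alpha<\infty$. If $E:Y\to L(Y,Y)$ and $\|E\|_\alpha\le1/2$, then

$$T=(I+E)^{-1}\quad\text{satisfies}\quad\|T-I\|_\alpha\le4\|E\|_\alpha. \tag{3}$$

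We use throughout the cutoff function $\varphi(t)=\min\{1,\max\{2-t,0\}\}$.

The next lemma is the main construction. Its proof is in the appendix.

**Lemma 2.1.** *Suppose that $q(C)\ge\theta$. For every $\varepsilon>0$ there are $E:Y\to L(Y,Y)$ with $\|E\|_\alpha\le\varepsilon$ and a nonempty finite set $A\subset B(0,1)$ with the following property: for each $x\in A$ there is $d\in C\setminus\{0\}$ such that $x-(I+E(x))d\in A$.*

## 3. Existence Condition

We begin with the necessary condition.

**Theorem 3.1.** *Let $T_0\in L(X,Y)$ be surjective and let $\hat x\in X$. Suppose that $T_0$ is not injective or that $q(C)\ge1+\alpha$. Then there is an $\alpha$-Hölder mapping $T:X\to L(X,Y)$ with $T(\hat x)=T_0$ such that every neighborhood of $\hat x$ contains a nonempty finite set on which $\mathrm{VVI}(T)$ has no efficient solution.*

*Proof.* We may take $\hat x=0$. Suppose first that $T_0v=0$ with $v\neq0$. Choose $x^*\in X^*$ with $x^*(v)=1$ and $c\in C\setminus\{0\}$, and put

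$$T(x)h=T_0h+\sin(x^*(x))\,x^*(h)\,c .$$

This mapping is bounded and Lipschitz, and $T(\pm tv)(\mp2tv)=-2t(\sin t)c$. Hence there is no efficient solution on $\{tv,-tv\}$ for $0<t<\pi$.

Now let $T_0$ be bijective and $q(C)\ge\theta$. It suffices to treat $X=Y$ and $T_0=I$, since an example $T$ for that case gives the example $x\mapsto T(T_0x)T_0$.

Fix a unit vector $a$, and put $a_k=4^{-k}a$ and $\delta_k=4^{-k-2}$ for $k\ge1$. The balls $B(a_k,2\delta_k)$ are disjoint and do not contain $0$. Take $E_k,A_k$ from Lemma 2.1 with $\varepsilon=2^{-k-2}\delta_k^\alpha$, and set

$$E(x)=\sum_{k\ge1}\varphi\Big(\frac{\|x-a_k\|}{\delta_k}\Big)E_k\Big(\frac{x-a_k}{\delta_k}\Big).$$

The $k$th term has $\|\cdot\|_\alpha\le2^{-k-1}$. Thus $\|E\|_\alpha\le1/2$ and $E(0)=0$. By (3), $T=(I+E)^{-1}$ is $\alpha$-Hölder, and $T(0)=I$.

For each $x\in a_k+\delta_kA_k$ there is $d\in C\setminus\{0\}$ such that $y=x-\delta_k(I+E(x))d$ belongs to the same set. Since $T(x)(y-x)=-\delta_kd$, this set contains no efficient solution. These sets shrink to $0$. ∎

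For the sufficient condition we need no differentiability. Let $A\subset S$ be bounded, and suppose that there are $m,m'>0$ and $M\ge0$ such that, for all $x,y,z\in A$,

$$m\|x-y\|\le\|F(x,y)\|\le m'\|x-y\|, \tag{4}$$

$$\|F(x,z)-F(x,y)-F(y,z)\|\le M\|x-y\|^\alpha\|y-z\|. \tag{5}$$

Suppose also that (1) holds for some $q<\theta$, and that $\Delta=m'\operatorname{diam}A$ satisfies

$$M\Big(\frac{4\kappa}{m}\Big)^{\theta}\zeta(\theta/q)\,(12\Delta)^\alpha\le\frac12, \tag{6}$$

where $\zeta(s)=\sum_{r\ge1}r^{-s}$. A *chain* from $x_0$ to $x_n$ consists of points $x_0,\dots,x_n\in A$ and vectors $d_1,\dots,d_n\in C$. Its *error* is $\sum_k\|F(x_{k-1},x_k)+d_k\|$.

**Lemma 3.1.** *Under these assumptions, every chain with error at most $\Delta$ satisfies*

$$\sum_{l=1}^r\|x_{t_l}-x_{t_{l-1}}\|^q\le(12\kappa\Delta/m)^q\quad\text{whenever }0\le t_0<\dots<t_r\le n .$$

*Proof.* For $i<j$ define, with sums over $i<k\le j$,

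$$s_{ij}=\sum d_k,\qquad \Sigma_{ij}=\sum F(x_{k-1},x_k),\qquad e_{ij}=\sum\|F(x_{k-1},x_k)+d_k\|,$$

and put $w_{ij}=\|s_{ij}\|+e_{ij}$. For any partition $i=t_0<\dots<t_r=j$, Minkowski's inequality and (1) give

$$\Big(\sum_{l=1}^r w_{t_{l-1}t_l}^q\Big)^{1/q}\le\kappa\|s_{ij}\|+e_{ij}\le\kappa w_{ij}. \tag{7}$$

We prove by induction on $j-i$ that

$$\|F(x_i,x_j)-\Sigma_{ij}\|\le\tfrac12w_{ij}. \tag{8}$$

Since $\|\Sigma_{ij}+s_{ij}\|\le e_{ij}$, inequality (8) implies $\|F(x_i,x_j)\|\le\frac32w_{ij}$ and $\frac12w_{ij}\le\|F(x_i,x_j)\|+2e_{ij}$. By (4), it therefore implies

$$\|x_i-x_j\|\le2w_{ij}/m,\qquad w_{ij}\le6\Delta. \tag{9}$$

For $j-i=1$ the left side of (8) is zero. Let $j-i\ge2$, and assume (8), hence (9), for all shorter intervals. Then $w_{ij}\le w_{i,j-1}+w_{j-1,j}\le12\Delta$.

Consider a partition of $[i,j]$ into $r\ge2$ intervals. By (7), some interior point $t_l$ satisfies

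$$w_{t_{l-1}t_l}^q+w_{t_lt_{l+1}}^q\le\frac{2(\kappa w_{ij})^q}{r-1}.$$

Both of these intervals are shorter than $[i,j]$. By (9), the distances from $x_{t_l}$ to $x_{t_{l-1}}$ and $x_{t_{l+1}}$ are at most $(4\kappa/m)(r-1)^{-1/q}w_{ij}$. By (5), deleting $t_l$ changes the sum of $F$ over the partition by at most

$$M(4\kappa/m)^\theta(r-1)^{-\theta/q}w_{ij}^\theta .$$

Start with the finest partition and delete points until only $i$ and $j$ remain. Using $w_{ij}\le12\Delta$ and (6), we obtain

$$\|F(x_i,x_j)-\Sigma_{ij}\|\le M(4\kappa/m)^\theta\zeta(\theta/q)\,w_{ij}^{1+\alpha}\le\tfrac12w_{ij}.$$

This proves (8). The lemma follows from (7) and (9) with $i=t_0$ and $j=t_r$. ∎

**Theorem 3.2.** *Let $A\subset S$ be nonempty, bounded and closed in $X$. Suppose that (1) holds for some $q<1+\alpha$, and that (4)–(6) hold. Then there is $\bar x\in A$ with $F(\bar x,y)\notin-C$ for all $y\in A\setminus\{\bar x\}$. In particular, $\bar x$ is an efficient solution on $A$.*

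*Proof.* We may assume that $A$ is not a singleton, so $\Delta>0$. Let $R(x)$ be the set of $y\in A$ that can be reached from $x$ by chains of arbitrarily small error. Then $x\in R(x)$, and concatenation shows that $y\in R(x)$ implies $R(y)\subset R(x)$.

Each $R(x)$ is closed. Indeed, a chain ending at $y$ can be extended to any $y'\in A$ by one step with $d=0$, which adds at most $m'\|y-y'\|$ to its error.

Starting from any $z_0\in A$, choose $z_{k+1}\in R(z_k)$ with

$$\|z_{k+1}-z_k\|\ge\tfrac12\sup\{\|y-z_k\|:y\in R(z_k)\}.$$

For each $r$, some chain with error at most $\Delta$ passes through $z_0,\dots,z_r$ in this order. Lemma 3.1 gives $\sum_k\|z_{k+1}-z_k\|^q<\infty$. Hence the diameters of the decreasing closed sets $R(z_k)$ tend to zero. Their intersection is one point $\bar x$, and $R(\bar x)=\{\bar x\}$.

If $y\in A$ and $F(\bar x,y)\in-C$, the single step from $\bar x$ to $y$ is a chain with error zero. Therefore $y=\bar x$. ∎

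We can now prove the main result.

**Theorem 3.3.** *Let $T_0\in L(X,Y)$ be surjective and let $\hat x\in S$. The following are equivalent.*

(a) *Every $F$ of class $H_\alpha$ with $F'_{\hat x}(\hat x)=T_0$ is locally solvable at $\hat x$.*

(b) *$\mathrm{VVI}(T)$ is locally solvable at $\hat x$ for every $\alpha$-Hölder $T$ with $T(\hat x)=T_0$.*

(c) *$T_0$ is injective and $q(C)<1+\alpha$.*

*Proof.* Statement (b) is a special case of (a), and (b) implies (c) by Theorem 3.1.

Assume (c), let $F$ be as in (a), and put $m=1/(2\|T_0^{-1}\|)$. For small $\delta$ and all $x,w\in B(\hat x,\delta)$,

$$\|F_x'(w)-T_0\|\le M\delta^\alpha+\|F'_{\hat x}(w)-T_0\|\le m. \tag{10}$$

The mean value inequality gives $\|F(x,y)-T_0(y-x)\|\le m\|y-x\|$ on this ball. Thus (4) holds with $m'=\|T_0\|+m$. Moreover,

$$F(x,z)-F(x,y)-F(y,z)=(F_x-F_y)(z)-(F_x-F_y)(y),$$

so the mean value inequality also gives (5). After decreasing $\delta$, condition (6) holds for all subsets of the ball. Theorem 3.2 now gives (a). ∎

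## 4. Application

Theorem 2.1 gives $y^*\in C^*$, whereas the sufficient condition in [1, Theorem 3.2] requires $y^*\in C^{\#}$. Our first application produces a solution with a multiplier of the stronger kind. It uses the dilating cones of Henig, in the form studied by Borwein and Zhuang [14].

**Theorem 4.1.** *Let $F$ be of class $H_\alpha$ with $F'_{\hat x}(\hat x)$ bijective. Let $q(C)<1+\alpha$ and $C^{\#}\ne\emptyset$, and let $K\subset Z$ be as in Theorem 2.1. There is $\delta>0$ with the following property. Suppose that $g:S\to Z$, that $A=\{x\in S:g(x)\in-K\}$ is a nonempty closed subset of $B(\hat x,\delta)$, and that at each $x\in A$ the mapping $g$ is Fréchet differentiable with*

$$(g(x)+g'(x)X)\cap(-\operatorname{int}K)\ne\emptyset. \tag{11}$$

*Then some efficient solution $\bar x$ on $A$ satisfies (2) with $y^*\in C^{\#}$ and $z^*\in K^*\setminus\{0\}$.*

*Proof.* Take $\psi\in C^{\#}$ of norm one, and let $D$ be the closure of the convex cone

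$$\{c+b:\ c\in C,\ \|b\|\le\psi(c)/2\}.$$

Then $C\setminus\{0\}\subset\operatorname{int}D$. For elements $c_k+b_k$ of the displayed cone,

$$\|c_k+b_k\|\le\tfrac32\|c_k\|,\qquad\Big\|\sum(c_k+b_k)\Big\|\ge\tfrac12\Big\|\sum c_k\Big\| .$$

So if $C$ satisfies (1), then $D$ satisfies it with constant $3\kappa$. In particular $D$ is pointed and $q(D)<\theta$.

By Theorem 3.3, for small $\delta$ there is a solution $\bar x$ on $A$ that is efficient with respect to $D$, and hence with respect to $C$. By (10), $F'_{\bar x}(\bar x)$ is bijective. Theorem 2.1, applied to $D$, gives (2) with $y^*\in D^*$ and $z^*\in K^*\setminus\{0\}$.

If $y^*=0$, then $z^*$ vanishes on $g(\bar x)+g'(\bar x)X$, contrary to (11). Therefore $y^*$ is positive on $\operatorname{int}D$, and $y^*\in C^{\#}$. ∎

For the rest of this section, $X=Y$ is a Lebesgue space and $C$ is its positive cone. Let $r_p$ be the supremum of those $r\ge0$ for which $\mathrm{VVI}(T)$ has an efficient solution on every nonempty closed subset of $B(0,r)\subset\ell^p$, for every $1$-Lipschitz $T:\ell^p\to L(\ell^p,\ell^p)$ with $T(0)=I$.

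**Theorem 4.2.** *Let $1\le p<\infty$.*

(i) *In an infinite-dimensional $L^p(\mu)$, $\mathrm{VVI}(T)$ is locally solvable at $0$ for all $\alpha$-Hölder $T$ with $T(0)$ bijective if and only if $p<1+\alpha$.*

(ii) *If $p\ge2$, there is a continuous affine $T:\ell^p\to L(\ell^p,\ell^p)$, with $T(0)=I$ and every $T(x)$ bijective, such that $\mathrm{VVI}(T)$ is not locally solvable at $0$.*

(iii) *There is an absolute constant $c$ such that $10^{-4}(2-p)\le r_p\le c\,(2-p)$ for $1\le p<2$.*

*Proof.* Part (i) follows from Theorem 3.3 and Remark 2.1.

For the other parts, let $Y_n=\mathbb R^n$ with the normalized norm $\|x\|_p=(\frac1n\sum|x_i|^p)^{1/p}$. Let $\mathbf 1=(1,\dots,1)$ and $Px=x-(\frac1n\sum x_i)\mathbf 1$, and put

$$\beta(x,h)=\frac1n\sum_{i\ne j}\frac{x_jh_i}{i-j},\qquad H_n(x,h)=\beta(Px,Ph)\,\mathbf 1 .$$

Hilbert's inequality [15, Theorem 294] states that $|\beta(x,h)|\le\pi\|x\|_2\|h\|_2$. Since $P$ is an orthogonal projection,

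$$\|H_n(x,h)\|_p\le\pi\max\{1,n^{2/p-1}\}\,\|x\|_p\|h\|_p. \tag{12}$$

Put $y_0=0$, $y_k=e_1+\dots+e_k$ and $\gamma_k=\sum_{i=1}^k\beta(Py_{i-1},Pe_i)$. Using $\beta(\mathbf 1,\mathbf 1)=0$, we find

$$\gamma_k=\frac1n\sum_{j<i\le k}\frac1{i-j}-\beta\Big(\frac1n\sum_{i\le k}y_{i-1},\mathbf 1\Big)-\beta\Big(\mathbf 1,\sum_{i\le k}\frac{i-1}{n}e_i\Big).$$

The first term increases with $k$ and equals $\sum_{l=2}^n1/l$ at $k=n$. Each of the other two has modulus at most $\pi$. Thus

$$|\gamma_k|\le\log n+2\pi,\qquad\gamma_n\ge\log n-1-2\pi .$$

For large $n$, set $\rho=1/\gamma_n$ and $x_k=-\rho y_k+\rho^2\gamma_k\mathbf 1$. Then $x_0=x_n=0$, and

$$(x_k-x_{k-1})-H_n(x_{k-1},x_k-x_{k-1})=-\rho e_k,\qquad\|x_k\|_p=O(1/\log n), \tag{13}$$

uniformly in $k$ and $p$. So the operator $I-H_n(x,\cdot)$ admits no efficient solution on $\{x_1,\dots,x_n\}$.

(ii) The $\ell^p$-sum of the spaces $Y_n$ is order isometric to $\ell^p$. Let $H$ act as $H_n$ on the $n$th summand. By (12), $H$ is a bounded bilinear mapping. Put $T(x)=I-H(x,\cdot)$. Since $H(x,H(x,h))=0$, its inverse is $I+H(x,\cdot)$. The cycles (13) shrink to $0$, which proves (ii).

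(iii) On $B(0,r)$ with $r\le1/2$, conditions (4) and (5) hold with $m=1/2$, $m'=3/2$ and $M=\alpha=1$. We take $q=p$ and $\kappa=1$. Since $\Delta\le3r$ and $\zeta(2/p)\le2/(2-p)$, condition (6) holds for $r\le(2-p)/9216$. This proves the lower bound.

For $p$ close to $2$, take $n=\lceil e^{1/(2-p)}\rceil$. By (12), $\|H_n\|\le2e\pi$. Let $T(x)=I-(2e\pi)^{-1}H_n(x,\cdot)$, with $H_n$ extended by zero on the other summands. This mapping is $1$-Lipschitz. The cycle (13), multiplied by $2e\pi$, shows that $r_p=O(2-p)$.

For the remaining $p$ it suffices to note that $r_p\le2$. Indeed, $T(x)=(1-\|x\|)I$ admits no efficient solution on $\{0,-2e_1\}\subset\ell^p$. ∎

The counterexamples so far have used finite sets. Above the critical exponent, existence fails on balls too. At the critical exponent, balls and general closed sets behave differently.

**Theorem 4.3.** *Let $X=Y=\ell^p$, $1<p<\infty$.*

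(i) *If $p\le1+\alpha$, $T$ is $\alpha$-Hölder and $T(0)$ is bijective, then $\mathrm{VVI}(T)$ has an efficient solution on $B(0,\delta)$ for all sufficiently small $\delta>0$.*

(ii) *If $p>1+\alpha$, then for every $\varepsilon>0$ there is $T$ with $T(0)=I$ and $\|T-I\|_\alpha\le\varepsilon$ such that $\mathrm{VVI}(T)$ has no efficient solution on any ball $B(0,\delta)$, $\delta>0$.*

*Proof.* Let $p'$ be the conjugate exponent, and write $j_p(x)=(|x_n|^{p-1}\operatorname{sgn}x_n)_n$.

(i) By Theorem 4.2(i), we may assume that $p=1+\alpha$, so $p'-1=1/\alpha$. We use two standard facts about the Hausdorff measure of noncompactness $\chi$; see [16]. First, for bounded sets $W$ in $\ell^p$ or $\ell^{p'}$,

$$\chi(W)=\lim_n\sup_{w\in W}\|\tau_nw\|,$$

where $\tau_n$ replaces the first $n$ coordinates by zero. Second, by Darbo's theorem, a continuous self-mapping $\Psi$ of a nonempty closed bounded convex set has a fixed point if $\chi(\Psi(W))\le k\chi(W)$ for all subsets $W$ and a fixed $k<1$.

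Take $y^*\in C^{\#}$ of norm one, and put $\mu(x)=T(x)^*y^*$. There is $m>0$ such that $\|\mu(x)\|\ge m$ near $0$. For small $\delta$, the point

$$\Psi(x)=-\delta\,j_{p'}\big(\mu(x)/\|\mu(x)\|\big)$$

minimizes the functional $\mu(x)$ on $B(0,\delta)$, and $\Psi$ is a continuous self-mapping of this ball. If $M$ is the Hölder constant of $T$, then

$$\chi(\mu(W))\le M(2\chi(W))^\alpha,\qquad\|\tau_n\Psi(x)\|\le\delta\big(\|\tau_n\mu(x)\|/m\big)^{1/\alpha}.$$

Hence $\chi(\Psi(W))\le2\delta(M/m)^{1/\alpha}\chi(W)$, and $\Psi$ has a fixed point $\bar x$ when $\delta$ is small. Then $y^*(T(\bar x)(y-\bar x))\ge0$ on the ball, so $\bar x$ is efficient.

(ii) For $\rho>0$ define

$$a_n(x)=|x_n|+2^{-n},\qquad s_n(x)=\Big(\sum_{k\ge n}a_k(x)^p\Big)^{1/p},\qquad R_\rho(x)_n=a_n(x)\,\varphi(s_n(x)/\rho).$$

Then $\|R_\rho(x)\|\le2\rho$, and $R_\rho(x)_n>|x_n|$ for all sufficiently large $n$.

The mapping $R_\rho$ is $3$-Lipschitz. To see this, let $n_0$ be the first index at which $s_n(x)$ or $s_n(x')$ is less than $2\rho$, say $s_{n_0}(x)<2\rho$. Both images vanish before $n_0$. For $n\ge n_0$,

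$$|R_\rho(x)_n-R_\rho(x')_n|\le a_n(x)\|x-x'\|/\rho+|x_n-x_n'|,$$

and taking $\ell^p$-norms proves the claim.

On the unit ball, $j_p$ is Hölder with exponent $\min\{1,p-1\}\ge\alpha$. This follows from the corresponding scalar inequality and, for $p>2$, Hölder's inequality. By homogeneity, $f_\rho=j_p\circ R_\rho$ satisfies

$$\|f_\rho\|_\alpha=O(\rho^{p-1-\alpha})\to0\quad\text{as }\rho\to0 .$$

Each mapping $v_k(x)=x/\max\{\|x\|,1/k\}^p$ is bounded and Lipschitz. We can therefore choose $\rho_k>0$ so small that

$$E(x)h=\sum_{k\ge1}\langle f_{\rho_k}(x),h\rangle\,v_k(x)$$

satisfies $\|E\|_\alpha\le\min\{1/2,\varepsilon/4\}$. Let $T=(I+E)^{-1}$. Then $T(0)=I$, and $\|T-I\|_\alpha\le\varepsilon$ by (3).

Let $x\neq0$. Choose $k\ge1/\|x\|$, then $n$ with $R_{\rho_k}(x)_n>|x_n|$, and put $h=(I+E(x))e_n$. We have $\langle j_p(x),v_i(x)\rangle\ge0$ for every $i$, with value $1$ for $i=k$. Hence

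$$\langle j_p(x),h\rangle\ge-|x_n|^{p-1}+R_{\rho_k}(x)_n^{\,p-1}>0 .$$

Since $p\,j_p(x)$ is the derivative of $\|x\|^p$, we get $\|x-th\|<\|x\|$ for small $t>0$, while $T(x)(-th)=-te_n$. So $x$ is not efficient on any ball centered at $0$ that contains it. Nor is $0$, because $T(0)=I$. ∎

**Remark 4.1.** The threshold disappears for vector optimization. Let $F(x,y)=f(y)-f(x)$, where $f$ is $C^1$ and $f'(\hat x)$ is bijective. Then $f$ maps closed sets near $\hat x$ onto closed bounded sets. In $L^p$, $1\le p<\infty$, every nonempty set of this kind has a minimal point, by monotone convergence and Zorn's lemma.

**Remark 4.2.** At $p=1+\alpha$ we have not decided whether solutions exist on all small closed *convex* sets. The results above settle this question in $\ell^p$ for every other finite $p\ge 1$.

## 5. Appendix

Recall that $C$ is *normal* if there is $N\ge1$ with $\|c\|\le N\|c+c'\|$ for all $c,c'\in C$. In that case, for every $c\in C$ there is $y^*$ with

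$$y^*\in C^*,\qquad\|y^*\|\le1,\qquad y^*(c)\ge\|c\|/N. \tag{14}$$

Indeed, by the Hahn–Banach theorem we may take a linear minorant of the sublinear function $\operatorname{dist}(\cdot,-C)$ that agrees with it at $c$.

**Lemma A.** *Let $C$ be normal and $q(C)\ge\theta$. There is $c>0$ such that, for infinitely many $n$, there are $d_1,\dots,d_n\in C$ with*

$$\Big\|\sum_{k=1}^nd_k\Big\|=1,\qquad\Big\|\sum_{k\in I}d_k\Big\|\ge c\Big(\frac{|I|}{n}\Big)^{1/\theta}\quad\text{for all }I\subset\{1,\dots,n\}. \tag{15}$$

*Proof.* Put

$$b_n=\inf\{\|d_1+\dots+d_n\|:\ d_k\in C,\ \|d_k\|\ge1\}.$$

Then $b_1=1$, and normality gives $b_k\le Nb_n$ for $k\le n$. Grouping the vectors gives $b_{kn}\ge b_kb_n$.

We claim that $b_n\le n^{1/\theta}$ for all $n$. Otherwise $b_{n_0}\ge n_0^{1/r}$ for some $n_0\ge2$ and $1<r<\theta$. Comparison with powers of $n_0$ then gives $b_k\ge N^{-1}(k/n_0)^{1/r}$ for all $k$. For any finite family in $C$, arranged by decreasing norm,

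$$b_k\|d_k\|\le\|d_1+\dots+d_k\|\le N\Big\|\sum_id_i\Big\| .$$

Thus $\|d_k\|\le N^2(n_0/k)^{1/r}\|\sum_i d_i\|$, and (1) holds for every $q>r$. This contradicts $q(C)\ge\theta$.

Hence $\sigma_n=b_nn^{-1/\theta}\in(0,1]$. There are $c_0>0$ and infinitely many $n$ such that $\sigma_k\ge c_0\sigma_n$ for all $k\le n$. If $\inf\sigma_n>0$, take this infimum as $c_0$. Otherwise take $c_0=1$ and the indices at which $\sigma_n$ reaches a new minimum.

For such $n$, choose $n$ vectors in $C$, each of norm at least one, whose sum has norm at most $2b_n$. Divide them by the norm of their sum. Every sum of $k$ of the resulting vectors has norm at least $b_k/(2b_n)\ge(c_0/2)(k/n)^{1/\theta}$. ∎

**The proof of Lemma 2.1.** Suppose first that $C$ is not normal. Choose $d_1,d_2\in C$ with $\|d_1\|=1$ and $\|d_1+d_2\|\le\min\{\varepsilon,1\}/2$. Choose $\psi\in Y^*$ with $\psi(d_2)=1$ and $\|\psi\|\le2$. Then

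$$E(x)h=-\min\{1,\|x\|\}\,\psi(h)\,(d_1+d_2),\qquad A=\{0,-d_1\}$$

have the required properties: use $d=d_1$ at $0$ and $d=d_2$ at $-d_1$.

Now let $C$ be normal. Fix an integer $J\ge1$. Take $d_1,\dots,d_n$ as in Lemma A, with $n$ sufficiently large in terms of $J$, and put $u=\sum d_k$. The constants $\nu,c_1,c_2,c_3$ below are independent of $J$ and $n$. Let $Q:Y\to Y/\mathbb Ru$ be the quotient mapping, and set

$$z_k=-Q(d_1+\dots+d_{k-1}),\qquad1\le k\le n .$$

These points form a closed polygon in the quotient. We shall construct a Hölder mapping $\omega:Y/\mathbb Ru\to C^*$ whose sum along this polygon is large.

*Step 1. Many vertices are well separated.* By (14), there is $u^*\in C^*$ with $u^*(u)=1$ and $\|u^*\|\le N$. Writing $y=tu+v$ with $\|v\|=\|Qy\|$, we see that

$$\|y\|\le|u^*(y)|+(1+N)\|Qy\|. \tag{16}$$

The numbers $u^*(d_k)$ are nonnegative and have sum one. Call $k$ *good* if

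$$u^*(d_k+\dots+d_{l-1})\le2(l-k)/n\quad\text{for all }k<l\le n+1 .$$

Take the first index that is not good and an interval $[k,l)$ witnessing this. Then take the first such index from $l$ onward, and continue. The resulting disjoint intervals cover all indices that are not good, and their total length is less than $n/2$. So at least $n/2$ indices are good.

Fix an integer $\nu$ with $\nu^{\alpha/\theta}\ge4/c$. One of the intervals $((i-1)n/\nu,\,in/\nu]$, $1\le i\le\nu$, contains a set $G$ of at least $n/(2\nu)$ good indices. Let $k<l$ belong to $G$, and put $t=(l-k)/n\le1/\nu$. By (15) and (16),

$$(1+N)\|z_k-z_l\|\ge ct^{1/\theta}-2t\ge\tfrac c2\,t^{1/\theta}.$$

Thus, with $c_1=c/(2+2N)$,

$$\|z_k-z_l\|\ge c_1\big(|k-l|/n\big)^{1/\theta}\quad\text{for all }k,l\in G. \tag{17}$$

*Step 2. Clusters at $J$ scales.* For $1\le j\le J$, divide the positive integers into consecutive blocks of length $L_j=4\nu J\,16^j$. Delete from $G$ the last $16^j$ integers of every block. Each scale removes at most $n/(4\nu J)$ indices, so the set $G'$ remaining after all $J$ scales has $|G'|\ge n/(4\nu)$.

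Let $\mathcal I_j$ be the partition of $G'$ into its nonempty intersections with the blocks of length $L_j$. Put

$$V_I=\{z_k:k\in I\},\qquad V=\{z_k:k\in G'\},\qquad\rho_j=\frac{c_1}{5}\Big(\frac{16^j}{n}\Big)^{1/\theta}.$$

By (17), the sets $V_I$, $I\in\mathcal I_j$, are at mutual distance at least $5\rho_j$. Since $\theta\le2$, we also have $\rho_{j+1}\ge4\rho_j$.

*Step 3. The mapping $\omega$.* For each $I\in\mathcal I_j$, choose $y_I^*$ by (14) for the vector $\sum_{k\in I}d_k$. Define

$$\omega_j(z)=\rho_j^\alpha\sum_{I\in\mathcal I_j}\varphi\big(\operatorname{dist}(z,V_I)/\rho_j\big)\,y_I^*,\qquad\omega=\sum_{j=1}^J\omega_j .$$

All values lie in $C^*$. Near any point, at most one term of $\omega_j$ is nonzero. Hence $\omega_j$ is bounded by $\rho_j^\alpha$ and is Lipschitz with constant $\rho_j^{\alpha-1}$. We take $n$ so large that $\sum_j\rho_j^\alpha\le1$.

If $\alpha<1$ and $t=\|z-z'\|$, summing two geometric series gives

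$$\|\omega(z)-\omega(z')\|\le\sum_{\rho_j\le t}2\rho_j^\alpha+\sum_{\rho_j>t}\rho_j^{\alpha-1}t\le\Big(\frac{2}{1-4^{-\alpha}}+\frac{1}{1-4^{\alpha-1}}\Big)t^\alpha .$$

If $\alpha=1$, observe that $\omega_j$ is locally constant outside the closed set

$$\{z:\rho_j\le\operatorname{dist}(z,V)\le2\rho_j\}.$$

These $J$ sets are disjoint. So $\omega$ is locally $1$-Lipschitz, and therefore $1$-Lipschitz. In both cases $\|\omega\|_\alpha\le c_2$.

*Step 4. The sum along the polygon.* Put $\Lambda=\sum_{k=1}^n\omega(z_k)(d_k)$. All the numbers $\omega_j(z_k)(d_k)$ are nonnegative, and $\omega_j(z_k)=\rho_j^\alpha y_I^*$ for $k\in I\in\mathcal I_j$. By (14), (15), $|I|\le L_j$ and $1/\theta=1-\alpha/\theta$,

$$\Lambda\ge\frac cN\sum_{j=1}^J\rho_j^\alpha\sum_{I\in\mathcal I_j}\Big(\frac{|I|}{n}\Big)^{1/\theta}\ge\frac cN\sum_{j=1}^J\rho_j^\alpha\Big(\frac{L_j}{n}\Big)^{-\alpha/\theta}\frac{|G'|}{n}.$$

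Here $\rho_j^\alpha(L_j/n)^{-\alpha/\theta}=(c_1/5)^\alpha(4\nu J)^{-\alpha/\theta}$ for every $j$. Consequently

$$\Lambda\ge c_3J^{1/\theta}\quad\text{with }c_3>0. \tag{18}$$

*Step 5. Closing the cycle.* Define

$$E(x)h=-\Lambda^{-1}\omega(Qx)(h)\,u,\qquad x_k=-\sum_{i=1}^kd_i+\Lambda^{-1}\Big(\sum_{i=1}^k\omega(z_i)(d_i)\Big)u .$$

Then $x_0=x_n=0$, $\|x_k\|\le N+1$ and $Qx_{k-1}=z_k$. It follows that

$$x_k=x_{k-1}-(I+E(x_{k-1}))d_k,\qquad1\le k\le n,$$

and every $d_k$ is nonzero by (15). By (18), $\|E\|_\alpha\le(c_2/c_3)J^{-1/\theta}$.

Finally, take $A=\{x_1,\dots,x_n\}/(N+1)$, replace $E(x)$ by $E((N+1)x)$, and divide the $d_k$ by $N+1$. Then $A\subset B(0,1)$, and $\|E\|_\alpha$ increases by a factor of at most $N+1$. A sufficiently large $J$ gives $\|E\|_\alpha\le\varepsilon$. ∎
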